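# Universal approximation with exact $SL(2,\mathbb R)$-equivariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant networks are usually proved universal by way of equivariant polynomials. Lawrence and Harris showed that this route is closed for $SL(2,\mathbb R)$, and doubted that the group admits any universal equivariant architecture. We show that it does. Every continuous equivariant map between finite-dimensional representations of $SL(2,\mathbb R)$ is a locally uniform limit of maps that are exactly equivariant, continuous and semialgebraic. No degenerate inputs are excluded. The difficulty lies on the null cone, where continuity couples the outputs on different orbits through residue identities. We solve these identities approximately by semialgebraic functions, and extend the solutions with finitely many minimax layers. We also prove that some roughness is unavoidable: no class of locally Lipschitz equivariant maps is universal, already for binary forms of degree seven.

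## 1 Introduction

The minimizers of a polynomial, and its canonical sum of squares certificate, transform predictably under a linear change of variables. Lawrence and Harris (2024) proposed learning such maps with $SL(2,\mathbb R)$-equivariant networks, and met an obstacle that has no analogue for compact groups. The standard architecture, made of tensor products and MLPs on invariants, represents every equivariant polynomial. Yet it cannot approximate the maximum determinant Gram matrix of $x^8+y^8$. Since most universality proofs pass through polynomials, they asked whether any equivariant architecture for this group could succeed.

To make the question precise, one must say what a network may compute. We require it to be exactly equivariant, continuous and *semialgebraic*, meaning that its graph is described by finitely many polynomial equations and inequalities. Semialgebraic operations include tensor products, ReLUs, root extraction and semidefinite programs. In particular, the Gram matrix above is a semialgebraic function of the form.

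On positive forms the group acts properly, and normalizing the input reduces the problem to $SO(2)$. The real difficulty lies at forms with a root of high multiplicity. For example, take a very small cubic with three real roots. Zooming in on each root by a group element produces three forms of unit size, each close to a form with a double root. If the output is a linear form, its values at the three roots are linearly dependent. A continuous equivariant map therefore satisfies a linear identity among its outputs at three degenerate inputs. With several input forms, such identities become a system of functional equations, which an exactly equivariant approximant must solve exactly.

### 1.1 Our Contributions

First, we prove that continuous semialgebraic equivariant maps are dense in all continuous equivariant maps, for every pair of finite-dimensional representations of $SL(2,\mathbb R)$ (Theorem 1). Second, we describe the constraints that continuity imposes on the null cone, and give a layer-by-layer construction that respects them (Algorithm 1). Third, we show that locally Lipschitz maps are not dense (Theorem 7). The universality theorem is an existence result, and we give no bound on the size of the approximants.

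### 1.2 Related Work

**Equivariant learning.** For compact groups, universality follows from polynomial approximation and averaging (Yarotsky, 2022; Dym and Maron, 2021). Tensor product networks for non-compact groups were developed by Bogatskiy et al. (2020) and Batatia et al. (2023). Liu and Kileel (2026) characterize the maps approximated by polynomial covariants with learned invariant coefficients, and obtain universality for compact groups. Frame averaging (Puny et al., 2022) avoids polynomials but can destroy continuity. Dym et al. (2024) repair this with weighted frames for permutations and rotations. Zhou et al. (2026) study substitutes for averaging over non-compact groups. We know of no earlier universality theorem for $SL(2,\mathbb R)$ that keeps continuity, exact equivariance and a finite description on the whole input space.

**Invariant theory and real geometry.** Continuous invariants are controlled by shortest vectors (Kempf and Ness, 1979; Richardson and Slodowy, 1990), and smooth invariants by Luna (1976). Semialgebraic slice theorems assume a proper action (Kim and Park, 2015). Our stratumwise extension is in the spirit of Fefferman and Kollár (2013). We also use classical Chebyshev duality (Cheney, 1966), and the trees of discs and maximum principle familiar from the Berkovich line (Baker and Rumely, 2010). Mis et al. (2025) propose networks that represent bounded semialgebraic functions, without symmetry constraints.

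## 2 Preliminaries

**Special linear group.** Let $G=SL(2,\mathbb R)$. Every finite-dimensional representation is a direct sum of spaces $V(d)$ of binary forms of degree $d$. We write $p\cdot g=p\circ g$ and use the Bombieri norm, which is $SO(2)$-invariant. We identify a form with the polynomial $p(t)=p(t,1)$, and place its missing roots at $\infty$. Up to a rotation on the right, every element of $G$ is some $g_{b,r}$, where
$$(p\cdot g_{b,r})(t)=r^{-d/2}p(b+rt),\qquad b\in\mathbb R,\ r>0. \tag{1}$$
Identifying $g_{b,r}$ with the point $b+ir$ of the hyperbolic plane gives a distance between group elements, and a direction in which one sees another.

**Degenerate inputs.** Let $V=\bigoplus_{j\in J}V(d_j)$ with all $d_j\ge1$, and let $A=(\mathbb R_{>0})^J$. We write $av=(a_jv_j)_j$ and $ct^n=(c_jt^{n_j})_j$. For a scalar $r$ we put $r^d=(r^{d_j})_j$, and for $c\in A$ we put $c^s=\prod_j c_j^{s_j}$.

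Each orbit closure contains a single $SO(2)$-orbit of shortest vectors, which depends continuously on $v$ (Richardson and Slodowy, 1990). Thus $m(v)=\inf_g|v\cdot g|$ is continuous. Its zero set, the *null cone*, consists of the $v$ with a common root of multiplicity greater than $d_j/2$ in each $v_j$.

A *cusp* of $v$ is a point of $\mathbb P^1(\mathbb R)$ that is a root of multiplicity at least $d_j/2$ of each $v_j$. A nonzero null vector has exactly one cusp. We say that $v$ has *type* $n$ if every $v_j$ is nonzero of degree $n_j\le d_j/2$. We then write $c(v)$ for its vector of leading coefficients. Such a $v$ has a second cusp only if it lies in the orbit of $c(v)t^{d/2}$.

**Semialgebraic maps.** We use quantifier elimination, triangulation and the semialgebraic Tietze theorem (Bochnak et al., 1998). Combining the last with the Weierstrass theorem and a truncation gives the following.

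> **(T)** Let $f$ be continuous, and let $\omega\ge0$ be a continuous semialgebraic weight with compact support. A continuous semialgebraic $\varphi$ on a closed semialgebraic set, with $\omega|\varphi-f|\le\eta$, has a continuous semialgebraic extension with $\omega|\varphi-f|\le3\eta$.

**Infinitesimals.** We work in an ultrapower ${}^*\mathbb R$, whose elements can be read as sequences (Goldblatt, 1998). We write $x\approx y$ if $x-y$ is infinitesimal, $x\lesssim y$ if $|x|$ is at most a finite multiple of $|y|$, and $x\asymp y$ if $x\lesssim y\lesssim x$. A point of ${}^*Y$ is *near-standard* if it is infinitely close to a point of $Y$, called its standard part $\operatorname{st}$.

For $v\in{}^*V$, a *window* is an element $g\in{}^*G$ with $v\cdot g$ finite. Its *shadow* is $\operatorname{st}(v\cdot g)$. Taking $b=0$ and $r$ infinite in (1) shows:

> **(W)** If two windows are infinitely far apart, the first sees the second in a direction that is a cusp of its own shadow.

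## 3 Task: Approximating a continuous equivariant map

**Theorem 1.** *Let $V,W$ be finite-dimensional real representations of $SL(2,\mathbb R)$, and let $f:V\to W$ be continuous and equivariant. For every compact $K\subset V$ and $\epsilon>0$, there is a continuous, semialgebraic, equivariant map $f':V\to W$ with $|f-f'|\le\epsilon$ on $K$.*

Consider the continuous equivariant maps whose graphs are described by at most $r$ polynomials of degree at most $r$. Continuity and equivariance are first-order conditions on the coefficients, so these maps form a family with a finite-dimensional semialgebraic parameter set. Theorem 1 says that these families together are universal.

We first remove the part of $f$ that polynomials can handle. Let $M$ be the space of continuous equivariant maps $V\to V(e)$ that vanish whenever some $v_j=0$, and whenever all $v_j$ are constant polynomials.

**Lemma 2.** *It suffices to prove Theorem 1 when $V$ has no trivial summand, $W=V(e)$ with $e\ge1$, $K$ is the unit ball, and $f\in M$. Every $f\in M$ satisfies*
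$$r^{-e}f(r^dv)\to0\quad\text{locally uniformly as } r\to0. \tag{2}$$

*Proof.* Decompose $W$ and rescale $V$. Trivial summands of $V$ are parameters, and a piecewise linear partition of unity removes them. If $e=0$, approximate $f$ by an $SO(2)$-invariant polynomial and evaluate it at a shortest vector in the orbit closure.

Inclusion–exclusion writes $f$ as a sum of maps, each of which depends on a subset of the components and vanishes when one of them does. We may therefore assume that $f$ vanishes whenever some $v_j=0$.

For a tuple $c$ of constants, $f(c)$ is translation invariant, so it is a constant $h(c)$. By (1), as $r\to0$,
$$r^{-e}f(r^dv)(b)=f\big(v(b+r^2t)\big)(0)\to h(v(b)),$$
locally uniformly in $v$. Hence $h(v(b))$ is a polynomial in $b$ of degree at most $e$. Taking $v$ affine shows that $h$ is such a polynomial on every line, so $h$ is a polynomial. It satisfies $h(r^dc)=r^eh(c)$, so substituting the forms $v_j$ into $h$ gives an equivariant polynomial map. Subtracting this map leaves an element of $M$, and the same limit gives (2). ∎

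## 4 $SL(2,\mathbb R)$-equivariant architecture

### 4.1 Constraints at degenerate inputs

**Leading coefficients.** Let $v$ have type $n$, and put $\mu=\max_j n_j/d_j$. Call $n$ the *middle type* if $n=d/2$ and $e$ is even. For every other type and every $f\in M$,
$$\deg f(v)<\mu e. \tag{3}$$
For $\mu=0$ this says $f(v)=0$. For $0<\mu<1/2$, the vector $v\cdot g_{b,b^{2\mu}}$ tends to a tuple of constants as $b\to\infty$, so $b^{-\mu e}f(v)(b)\to0$. For $\mu=1/2$, let $r\to\infty$ in $v\cdot g_{0,r}$. The limit has a zero component unless it is $c(v)t^{d/2}$. This proves (3). It also shows that for the middle type $\deg f(v)\le e/2$, with the coefficient of $t^{e/2}$ depending only on $c(v)$.

Let $k(n)$ be the least integer $k\ge0$ such that

- **(a)** $n_j/d_j\le(k+1)/(e+2)$ for all $j$;
- **(b)** for all $f\in M$ and all $v$ of type $n$, we have $\deg f(v)\le k$, and the coefficient of $t^k$ depends only on $c(v)$.

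Write $L_n^f(c)$ for this coefficient when $k=k(n)$. The middle type has $k(n)=e/2$. Any other type has $k(n)\le\lceil\mu e\rceil$, and $L_n^f=0$ if $k(n)\ge\mu e$. Equivariance gives
$$L_n^f(r^{d-2n}c)=r^{e-2k(n)}L_n^f(c). \tag{4}$$

**Residue identities.** A nonzero nonstandard polynomial $p$ factors as $\operatorname{lc}(p)\,p_0\,(1+p_1)$, where $p_0$ is monic with the finite roots of $p$, and $p_1$ is infinitesimal.

A *configuration* consists of $v\in{}^*V$ with all $v_j\ne0$, a nonzero form $P\in{}^*V(e+2)$ with real roots, and windows $g_1,\dots,g_N$ that are pairwise infinitely far apart. We require:

- each shadow $v^{(i)}$ is nonzero, with $\deg v^{(i)}_j<d_j/2$;
- $P\cdot g_i$ has $k_i+1\ge1$ finite roots, and $\pi_i=\operatorname{lc}(P\cdot g_i)$ has finite inverse;
- either $\sum_i(k_i+1)=e+2$ (the *unrooted* case), or $v$ has some type $n$, each $g_i$ has the form (1), and $\sum_i(k_i+1)=\deg P=k(n)+1$ (the *rooted* case).

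By (W), no root is finite in two windows. Let $[q]_i$ be the divided difference of $q$ at the standard parts of the finite roots of $P\cdot g_i$. The differential $f(v)\,dt/P$ does not depend on the coordinate. The residue theorem and continuity therefore give, for $f\in M$,
$$\sum_i\operatorname{st}(\pi_i^{-1})\,[f(v^{(i)})]_i\ \approx\ L_n^f(c(v))/c(P). \tag{5}$$
Here $c(P)$ is the leading coefficient of $P$, and the right side means $0$ in the unrooted case.

Call window $i$ *active* if $\pi_i\asymp1$ and every component of $v^{(i)}$ is nonzero. Let $n^{(i)}$ then denote the type of $v^{(i)}$. Inactive windows contribute nothing to (5).

**Lemma 3.** *Every active window has $k_i\ge k(n^{(i)})$.*

Thus (5) involves only leading coefficients:
$$\sum_{i\ \text{active},\ k_i=k(n^{(i)})}\pi_i^{-1}L^f_{n^{(i)}}\big(c(v^{(i)})\big)\ \approx\ L^f_n(c(v))/c(P). \tag{6}$$

The next lemma says that these identities are the only obstruction to fitting all windows at once. For $v$ of type $n$, put
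$$\Delta(v)=\inf_{q\ \text{monic of degree}\ k(n)}\ \sup_{|v\cdot g|\le3}|q\cdot g|.$$

**Lemma 4.** *Let $v\in{}^*V$ have $m(v)\approx0$ and all $v_j\ne0$. Suppose that $v$ has no cusp, or has type $n$ and only one cusp. Let $\varphi:V\to V(e)$ be continuous, with $\varphi(0)=0$, and equivariant on the orbits of the shadows of $v$. Let $\gamma\in{}^*\mathbb R$.*

*Suppose every configuration on $v$ satisfies (5) with $\varphi$ in place of $f$ and $\gamma$ in place of $L_n^f(c(v))$. Then some $q\in{}^*V(e)$ satisfies $q\cdot g\approx\varphi(v\cdot g)$ whenever $|v\cdot g|\le3$. If $v$ has type $n$, we can take $\deg q\le k(n)$ with coefficient $\gamma$ at $t^{k(n)}$.*

*Moreover, if $v$ has type $n$ and $\Delta(v)<\infty$, every rooted configuration on $v$ has $1/c(P)\lesssim\Delta(v)$, and some has $1/c(P)\asymp\Delta(v)$.*

Both lemmas are proved in Appendix A. The main technical result, proved in Appendix B, solves (6) by semialgebraic functions. Put $X=\{v:m(v)\le1\}$.

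**Proposition 5.** *The maps $f$ with the following property span a dense subspace of $M$. For every $\epsilon>0$ there are continuous semialgebraic functions $L'_n$, defined at $c(v)$ for all $v\in X$ of type $n$, such that:*

1. *$L'_n$ vanishes on each orthant on which $L_n^f$ vanishes identically. If $(ct^n)\cdot g=c't^n$, then $L'_n(c)\,t^{k(n)}\cdot g=L'_n(c')\,t^{k(n)}$.*
2. *$\Delta(v)\,|L'_n(c(v))-L^f_n(c(v))|\le\epsilon$ for all $v\in X$ of type $n$, where $\infty\cdot0=0$.*
3. *Every identity (6) holds with $L'$ in place of $L^f$.*
4. *Let $v\in{}^*X$ have middle type and let $\theta\lesssim\Delta(v)$. If $\theta L_n^f(a\,c(v))\approx0$ for all near-standard $a\in{}^*A$, then $\theta L'_n(c(v))\approx0$.*

### 4.2 Architecture details

Divide $X$ into invariant semialgebraic strata, in the following order.

- $S_0$ contains the vectors with a zero component, the orbits of tuples of constants, and the orbits of the monomials $ct^{d/2}$.
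- For $n\ne0$, in order of increasing $\sum_j n_j$, the stratum $S_n$ contains the remaining orbits of vectors of type $n$.
- $S_\infty$ contains the rest. These vectors have no cusp.

Each initial union of strata is closed.

For $v\in S_\infty$ put $W_v=V(e)$. For $v\in S_n$ of type $n$, let $W_v$ be the set of $q$ with $\deg q\le k(n)$ whose coefficient of $t^{k(n)}$ is $L'_n(c(v))$. By item 1 of Proposition 5, this extends equivariantly to all of $S_n$. Except for the middle type, every element of $W_v$ has degree less than $\mu e$. Finally, put $\omega(v)=\min(1,\max(0,3-|v|))$.

> **Algorithm 1**
>
> 1. On $S_0$, set $f'\big((ct^{d/2})\cdot g\big)=L'_{d/2}(c)\,t^{e/2}\cdot g$ for the middle type, and $f'=0$ elsewhere.
> 2. For each later stratum $S$, choose a continuous semialgebraic $\varphi:V\to V(e)$ that extends the map built so far. It need not be equivariant. For $v\in S$, apply the *minimax layer*
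> $$f'(v)=\operatorname*{argmin}_{q\in W_v}E(v,q),\qquad E(v,q)=\sup_{g\in G}\ \omega(v\cdot g)\,\big|q\cdot g-\varphi(v\cdot g)\big|.$$
> 3. For $v\notin X$, set $f'(v)=f'(v/m(v))$.

### 4.3 Universality

**Proposition 6.** *Suppose that $L'$ satisfies items 1, 3 and 4 of Proposition 5 for some $f\in M$. For every choice of the maps $\varphi$, Algorithm 1 defines a continuous, semialgebraic, equivariant map.*

*Proof.* Once the minimizers are known to be unique, equivariance follows from $E(v\cdot g,q\cdot g)=E(v,q)$, and semialgebraicity from quantifier elimination. We prove uniqueness and continuity one stratum at a time. By equivariance, it is enough to check continuity at standard points $\bar v\in X$ with $|\bar v|<2$.

*The first stratum.* The definition is consistent by item 1. Suppose that $n=d/2$ is middle and $v=(ct^{d/2})\cdot g\approx\bar v$. If $\bar v$ has two cusps and no zero component, then $c$ and $g$ can be taken near-standard, so $f'(v)\approx f'(\bar v)$.

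Otherwise $f(av)\approx0$ for all near-standard $a$. For monic $q$ of degree $e/2$ we have $q\cdot g_{\lambda b,\lambda r}\to t^{e/2}\cdot g_{b,r}$ as $\lambda\to\infty$. Hence
$$\Delta(ct^{d/2})=\sup\{|t^{e/2}\cdot g|:\ |(ct^{d/2})\cdot g|\le3\}. \tag{7}$$
Item 4 with $\theta=|t^{e/2}\cdot g|$ now gives $f'(v)\approx0=f'(\bar v)$.

*Distant windows.* Let $S$ be a later stratum. Suppose that $v\in{}^*S$ is infinitely close to a point of $S$, that $q\in W_v$ is finite, and that $g$ is a window infinitely far from the identity. We claim that
$$q\cdot g\approx\varphi(v\cdot g). \tag{8}$$
By (W) there is no such window if $S=S_\infty$. So let $v$ have type $n$, and let $g=g_{b,r}$. Since $\operatorname{st}v$ has no second cusp, $R=\max(|b|,r)$ is infinite. Then $|v_j\cdot g|\asymp r^{-d_j/2}R^{n_j}$, so $R^\mu\lesssim r^{1/2}$.

If $r/R\approx0$, the shadow is a tuple of constants. If $r\asymp R$, its nonzero components are $\operatorname{st}\big(c_j(t+b/r)^{d_j/2}\big)$. In both cases it lies in $S_0$. For a type other than the middle one, $\varphi$ vanishes at the shadow, and $|q\cdot g|\lesssim R^{\deg q-\mu e}\approx0$. For the middle type $r\asymp R$, and both sides of (8) are infinitely close to $L'_n(c(v))(t+b/r)^{e/2}$.

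*Continuity inside $S$.* By (8), only elements $g$ at finite distance matter in the supremum. Hence $E$ is finite and jointly continuous, and the supremum is attained when it is positive. Strict convexity of the norm then makes the minimizer unique. Minimizers are locally bounded because $\omega=1$ somewhere on each orbit. Since $W_v$ varies continuously, so does the minimizer.

*Continuity at the boundary.* Let $v\in{}^*S$ be infinitely close to a point $\bar v$ of an earlier stratum. If some shadow of $v$ lies in $S$, then (8) gives $f'(v)\approx\varphi(v)\approx f'(\bar v)$.

Otherwise all shadows lie in earlier strata, where $\varphi$ is equivariant. It suffices to find $q\in W_v$ with $E(v,q)\approx0$. Indeed, the minimizer then also has infinitesimal error, and $\omega(v)=1$.

If $m(v)\approx0$, Lemma 4 supplies $q$. Its hypothesis follows from Lemma 3 and item 3, because $\varphi(v^{(i)})$ has the degree and leading coefficient prescribed by $L'$.

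Suppose instead that $m(v)\not\approx0$, so that no shadow is null. Consider the windows with $|v\cdot g|\le3$. If $v$ has no cusp, take two of them at maximal distance. After a change of coordinates they are $g_\pm=g_{0,r_\pm}$, with $r_-\le r_+$. If $v$ has type $n$, take one with minimal $r$, translate it to $g_-=g_{0,r_-}$, and put $r_+=\infty$.

Every window lies at finite distance from the segment $\{g_{0,r}:r_-\le r\le r_+\}$. To see this, note that the shadow at points infinitely far from both ends is a fixed nonzero vector $v_0=\bar c\,t^{d/2}$, whose only cusps are $0$ and $\infty$. By (W), no distant window branches off there. One branching off near an end would contradict the choice of that end.

If the segment has finite length, take $q=\varphi(v\cdot g_-)\cdot g_-^{-1}$. Otherwise let $v_\pm$ be the shadows at the ends. Since $v_-\cdot g_{0,r}\to v_0$ as $r\to\infty$, the form $\varphi(v_-)$ has degree at most $e/2$, and has the same coefficient of $t^{e/2}$ as $\varphi(v_0)$. The symmetric statement holds for $\varphi(v_+)$.

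Take the coefficients of $q$ in degrees at most $e/2$ from $\varphi(v_-)\cdot g_-^{-1}$. Take the others from $\varphi(v_+)\cdot g_+^{-1}$, or zero if $r_+=\infty$. Then $q\cdot g\approx\varphi(v\cdot g)$ along the segment, and hence in every window. If $v$ has a type, then $\mu=1/2$ and $k(n)=\lceil e/2\rceil$. By continuity on $S_0$, at most an infinitesimal change in the coefficient of $t^{e/2}$ puts $q$ in $W_v$. ∎

*Proof of Theorem 1.* By Lemma 2, we may assume that $f$ has the property in Proposition 5. By item 2 and (7), $\omega|f'-f|\le\epsilon$ on $S_0$.

Suppose that $\omega|f'-f|\le\eta$ on the strata before $S$, where $\eta\ge\epsilon$. By (T), choose $\varphi$ with $\omega|\varphi-f|\le3\eta$. For $v\in S_\infty$ we have $E(v,f(v))\le3\eta$. For $v$ of type $n$, add to $f(v)$ the multiple $(L'_n-L^f_n)(c(v))$ of a monic polynomial attaining $\Delta(v)$. This gives an element of $W_v$ with $E\le3\eta+\epsilon$. In both cases $\omega|f'-f|\le7\eta$ on $S$.

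The number of strata depends only on $V$, and $\omega=1$ on the unit ball, which lies in $X$. Letting $\epsilon\to0$ finishes the proof. ∎

### 4.4 Lack of universality for Lipschitz networks

**Theorem 7.** *Let $d/4<n<d/2$ and $v_0=x^ny^{d-n}$. There is a continuous, semialgebraic, equivariant map $f:V(d)\to V(2)$ with $f(v_0)=y^2$. If $F:V(d)\to V(2)$ is equivariant and $|F(v)|=O(|v|^\alpha)$ at the origin, where $\alpha(d-2n)>2$, then the coefficient of $y^2$ in $F(v_0)$ is zero.*

*Proof.* Run Algorithm 1 with $L'=0$. Condition (a) forces $k(n)\ge1$, so the constant polynomial $1$, which represents $y^2$, lies in $W_{v_0}$. The stabilizer of $v_0$ is contained in $\{\pm1\}$ and fixes $y^2$. By the estimates proving (8), the assignment $v_0\cdot g\mapsto y^2\cdot g$ continuously extends the map built before $S_n$. Choose $\varphi$ to extend it further. Then $E(v_0,y^2)=0$, so the output at $v_0$ is $y^2$.

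For the second claim, $v_0\cdot g_{0,r}=r^{n-d/2}v_0$, while $g_{0,r}$ multiplies the coefficient of $y^2$ by $r^{-1}$. That coefficient of $F(v_0)$ is therefore $O(r^{1-\alpha(d/2-n)})$. Let $r\to\infty$. ∎

**Implications.** For $d=7$ and $n=2$, every locally Lipschitz equivariant map misses $f(v_0)$ by a fixed amount. This covers all equivariant networks composed of linear maps, products, ReLUs and smooth activations, whatever their size. As $d$ grows, every fixed Hölder exponent fails as well.

## 5 Conclusion

The failure of polynomial approximation for $SL(2,\mathbb R)$ does not extend to all finitely described equivariant models. Semialgebraic maps are universal for every choice of input and output representation, while Lipschitz maps are not.

Our construction does not provide approximation rates or an efficient way to train the functions $L'_n$. The proof also relies on factoring forms into roots, so it does not directly extend to the Lorentz group.

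## A Technical Background and Details

### A.1 Proof of Lemma 4

For each $z\in{}^*\mathbb P^1(\mathbb R)$ other than a cusp of $v$, consider the vectors $gu$ on the line $z$ with $|u|=1$ and $|v\cdot g|\le3$. Their lengths are bounded, since $z$ is not a cusp. Choose $g_z,u_z$ attaining at least half the supremum.

All shadows of $v$ are null. The shadow at $g_z$ is nonzero, and $u_z$ is not infinitely close to its cusp. Otherwise, moving a large finite distance toward $z$ would give a much longer vector.

Conversely, suppose that a window $g$ has nonzero shadow and sees $z$ away from the cusp of that shadow. Then $g_z$ is at finite distance from $g$. Indeed, by (W), distant windows lie toward the cusp, and so give infinitesimally shorter vectors on the line $z$.

Put $y_z=\varphi(v\cdot g_z)(u_z)$, and minimize $\sup_z|q(g_zu_z)-y_z|$ over the allowed $q$. By Helly's theorem, the minimum is the supremum of the minima over sets of $e+2$ points, or of $k(n)+1$ points in the rooted case.

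Fix such points $z_a$, and let $P$ have these roots, with the remaining roots at $\infty$ in the rooted case. The residue theorem reads
$$\sum_a\lambda_a\,q(g_{z_a}u_{z_a})=\gamma/c(P),$$
with right side $0$ in the unrooted case. Scale $P$ so that $\sum_a|\lambda_a|=1$. The minimum for these points is then $|\sum_a\lambda_ay_{z_a}-\gamma/c(P)|$.

Group the $g_{z_a}$ by finite distance. Represent each group by a window $g_i$ whose shadow has its cusp at $\infty$. By the preceding paragraphs, the finite roots $t_a$ of $P\cdot g_i$ are exactly those of group $i$. Since
$$\lambda_a^{-1}\asymp\pi_i\prod_{a'\ne a}(t_a-t_{a'}),$$
with the product taken over that group, $\pi_i^{-1}$ is finite. We have thus obtained a configuration. Equivariance of $\varphi$ on the shadows shows that group $i$ contributes $\pi_i^{-1}[\varphi(v^{(i)})]_i$ to $\sum_a\lambda_ay_{z_a}$, up to an infinitesimal. By hypothesis, the minimum is therefore infinitesimal.

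Let $q$ attain it. In a window $g$ with nonzero shadow, equivariance gives $q(gu)\approx\varphi(v\cdot g)(u)$ for all standard $u$ away from the cusp. In a window with zero shadow, $gu$ is infinitesimally shorter than the corresponding $g_zu_z$, so $q(gu)\approx0$. Hence $q\cdot g\approx\varphi(v\cdot g)$ in both cases.

Taking $\varphi=0$ and $\gamma=1$ in the formula for the minimum gives a configuration with $1/c(P)\asymp\Delta(v)$. For an arbitrary rooted configuration, each $g_i$ is at finite distance from a window with $|v\cdot g|\le3$. The residue theorem for $q/P$, with $q$ attaining $\Delta(v)$, then gives $1/c(P)\lesssim\Delta(v)$. ∎

### A.2 The tree of a configuration

Treat $P$ as one more component, with index $P$ and degree $d_P=e+2$. Put $c^{(i)}_j=\operatorname{lc}(v_j\cdot g_i)$, so that $c^{(i)}_P=\pi_i$.

We distinguish a *top* of the configuration.

- In the rooted case, the top is the cusp $\infty$. All other roots are called *inner*, and $C_j$ is the leading coefficient of $v_j$.
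- In the unrooted case, the top is any one window, say $g_1$, with coordinate $t_1$. We use the coordinate $t=-1/t_1$, call the infinitesimal roots *inner*, and put $C_j=c^{(1)}_j$.

The other windows may be taken to be $g_{b_i,r_i}$.

A *disc* is a set $D=\{z\in{}^*\mathbb C:z-b\lesssim r\}$ with $b$ real. Let $N_j(D)$ count the roots of $v_j$ in $D$, and let $D_i$ be the disc of window $i$. Factoring $v_j$ gives
$$|c^{(i)}_j|=(1+o(1))\,|C_j|\,r_i^{N_j(D_i)-d_j/2}\prod_\zeta|b_i-\zeta|, \tag{9}$$
where $\zeta$ runs over the inner roots of $v_j$ outside $D_i$.

The discs between the $D_i$ and the top form a finite tree. Inside a disc, the roots split into *directions* according to the value of $\operatorname{st}((\zeta-b)/r)$. A disc strictly between a window and the top is a *vertex* if it has at least two directions. We also count the upward direction $\infty$ at each vertex. A direction that contains no window contains no root of $P$.

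**Lemma 8.** *An active window satisfies $n^{(i)}_j\le d_j(k_i+1)/(e+2)$ for all $j$. If equality holds for all $j$, then all windows are active, and $N_j=d_jN_P/(e+2)$ in every direction at every vertex and on the top edge.*

*Proof.* The case of a single unrooted window is trivial, so we may choose the top to be different from window $i$. Consider the function
$$u_j=\log|v_j\cdot g_{b,r}|-\frac{d_j}{e+2}\log|P\cdot g_{b,r}|$$
on the tree, with values taken modulo finite numbers. It is at most $0$ at all windows, and equals $0$ at active ones. Along an edge it is affine in $\log r$, with slope $N_j(D)-d_jN_P(D)/(e+2)$.

At a vertex, the outgoing slopes along the tree sum to the number of roots of $v_j$ in directions that leave the tree. This sum is nonnegative. Consequently, a path along which $u_j$ has started to increase can be continued so that $u_j$ keeps increasing. If such a path starts at height $0$, it cannot end at a window. Nor can it end on the ray to the cusp, where the slope is nonpositive by (a).

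Applying this at $D_i$ proves the inequality. If the slope at $D_i$ is zero, the same argument at successive vertices shows that all slopes vanish and that no roots of $v_j$ leave the tree. Then $u_j=0$ at every window for every $j$, so all windows are active. ∎

*Proof of Lemma 3.* Lemma 8 gives (a) for the pair $(n^{(i)},k_i)$. For (b), replace the roots of $P$ and of the $v_j$ that are finite in window $i$ by arbitrary finite roots, keeping those of $P$ real and those of each $v_j$ closed under conjugation. The result is a configuration, and all other terms of (5) are unchanged.

Hence $[f(v^{(i)})]_i$ depends neither on the nodes nor on the lower coefficients of $v^{(i)}$. Independence of the nodes means that $\deg f(v^{(i)})\le k_i$. Rescaling the $v_j$ by nonzero real numbers reaches every vector of leading coefficients. This proves (b). ∎

## B Proof of Proposition 5

We first decompose $f$ according to its scaling behavior. On each piece, the identities (6) take a simple form. We then approximate the leading coefficients while preserving that form.

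### B.1 Localizing the scaling exponents

The group $A$ acts on $M$ by $(\tau_af)(v)=f(av)$. Let $M^\infty$ be the dense subspace of smooth vectors for this action. A polynomial $Q(s)$ acts on $M^\infty$, with $s_j$ acting as $a_j\partial/\partial a_j$ at $a=1$. Put
$$\Omega=\{s\in\mathbb R^J:\ s_j>0\text{ for all }j,\ \ s\cdot d>e\}.$$

**Lemma 9.** *For each rational $s_0\in\Omega$, let $Q_{s_0}$ be a product of rational affine functions, with $Q_{s_0}(s_0)\ne0$. Then the spaces $Q_{s_0}M^\infty$ span a dense subspace of $M$.*

*Proof.* The common complex zero set of the $Q_{s_0}$ is a finite union of rational affine subspaces. None contains a rational point of $\Omega$, so none meets $\Omega$. By separation and Farkas' lemma, each lies in the zero set of a function
$$\ell(s)=u\cdot s+u_0(s\cdot d-e)+u_1,$$
whose coefficients $u,u_0,u_1$ are nonnegative and not all zero. By the Nullstellensatz, a product of such functions lies in the ideal generated by the $Q_{s_0}$.

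It remains to show that such a product has dense range. Put $U_r=r^{u_1-u_0e}\,\tau_{r^{u+u_0d}}$. As $r\to0$ we have $U_rf\to0$, by (2) and because $f$ vanishes when a component does. Hence
$$\ell\int_r^1U_{r'}f\,\frac{dr'}{r'}=f-U_rf\to f.$$
All these operators commute, so we can treat the factors one at a time. ∎

### B.2 The structure of the residue identities

Fix a rational $s_0\in\Omega$ and put $\beta(s)=(s\cdot d-e-2)/2$. Then $\beta(s_0)>-1$. For each type $n$ and sign vector $\sigma$, define
$$H_{n,\sigma}(c)=c^{-s_0}L_n^f(\sigma c),\qquad c\in A.$$

Up to sign and an infinitesimal, a term on the left of (6) is $\rho_iH_i(|c^{(i)}|)$. Here $H_i$ is one of the functions above, and $\rho_i=|c^{(i)}|^{s_0}/|\pi_i|\asymp1$. Call the window *live* if $H_i\ne0$. The right side of (6), which we call the *root term*, has the same form, with $c^{(0)}=c(v)$ and $\pi_0=c(P)$.

A *rational subtorus* of $A$ is a subgroup generated by groups $\{r^N:r>0\}$ with $N\in\mathbb Q^J$. Put $A_1=\{r^d:r>0\}$. Two terms *agree modulo* a subtorus if their $\rho$'s have ratio infinitely close to $1$, and their arguments have ratio infinitely close to $1$ modulo that subtorus.

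**Lemma 10.** *There is a polynomial $Q=Q_{s_0}$ as in Lemma 9 such that the following hold for every $f\in QM^\infty$ and every configuration.*

1. *If $H_{n,\sigma}\ne0$, then $s_0\cdot(d-2n)=e-2k(n)$.*
2. *Suppose $\beta(s_0)\ge0$. Every $H_{n,\sigma}$ of non-middle type is $A_1$-invariant. If some window is live, all terms, including the root term, agree modulo $A_1$.*
3. *Suppose $\beta(s_0)<0$. The live windows can be matched in pairs, except for at most one that is matched with the root term. Matched terms agree modulo a rational subtorus that preserves the functions $H_i$ of the windows involved. They cancel in (6) for every translate $\tau_af$.*

*Proof.* Call a linear functional on $M^\infty$ *negligible* if it is annihilated by a product of rational affine functions that do not vanish at $s_0$. Negligible functionals form a space that is stable under translations and under polynomials in $s$.

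Let $\mathrm{ev}_{n,\sigma}(f)=L_n^f(\sigma)$. Consider the functionals
$$\mathrm{ev}_{n,\sigma},\qquad \mathrm{ev}_{n,\sigma}\pm\mathrm{ev}_{n',\sigma'},\qquad \ell\,\mathrm{ev}_{n,\sigma},$$
where $\ell$ ranges over the affine functions $\nu$ and $\nu-\beta$ defined below from root counts. There are finitely many of them. Choose $Q$ to annihilate all that are negligible.

By (4), the function $s\cdot(d-2n)-(e-2k(n))$ annihilates $\mathrm{ev}_{n,\sigma}$. This proves item 1.

*The case $\beta(s_0)\ge0$.* A non-middle type with $H\ne0$ has $k=k(n)<e/2$. Condition (a) gives
$$s_0\cdot(d-2n)-(e-2k)\ \ge\ 2\beta(s_0)\,\frac{e-2k}{e+2},$$
with equality only if $n=d(k+1)/(e+2)$. By item 1, this proportionality holds and $\beta(s_0)=0$. Now (4) shows that $H$ is $A_1$-invariant.

If a window is live, the equality case of Lemma 8 therefore applies. Formula (9) gives $|c^{(i)}|=(1+o(1))\kappa_i^d|C|$ for every $i$, where $\kappa_i^{e+2}=|\pi_i/C_P|$. Since $s_0\cdot d=e+2$, all terms agree modulo $A_1$.

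*The case $-1<\beta(s_0)<0$.* Regard the standard parts of the terms of (6) as functionals of $f$, with signs chosen so that they sum to zero.

Fix a vertex. For each direction $a$, let $R_a$ be the sum of the terms lying in that direction, so that $\sum_aR_a=0$. For a finite direction, let $z_a$ be its position and put
$$\nu_a(s)=\sum_{j\in J}s_jN_j(a)-N_P(a).$$
For the upward direction put $\nu_\infty=2\beta-\sum_{a\ne\infty}\nu_a$.

Two deformations of the configuration give identities among the $R_a$.

First, dilate all roots and windows in a finite real direction $a$ about a real point of that direction, by a standard factor $r$. By (9), this multiplies the coefficients $c^{(i)}_j$ inside by $r^{N_j(a)-d_j/2}$, and leaves the other terms unchanged. Differentiating in $r$ gives
$$(\nu_a-\beta)R_a=0. \tag{10}$$
Dilating the whole disc gives the same identity for $a=\infty$.

Second, translate the contents of each finite direction from its position $z_a^0$ to a nearby position $z_a$, respecting complex conjugation. By (9),
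$$\sum_aY_a(z)R_a=0,\qquad Y_\infty=1,\qquad Y_a(z)=\prod_{l\ne a,\infty}\Big(\frac{z_a-z_l}{z^0_a-z^0_l}\Big)^{\nu_l}. \tag{11}$$
Here $Y_a(z)$ acts as a scalar multiple of a translation. Its Taylor coefficients in $z$ are polynomials in $s$.

Consider the $\mathbb C[s]$-module with one generator for each real direction, including $\infty$, and with relations given by (10) and the Taylor coefficients of (11). A point $s$ lies in its support exactly when there is a nontrivial numerical relation $\sum_a\kappa_aY_a(z)=0$ in which $\nu_a(s)=\beta(s)$ whenever $\kappa_a\ne0$.

If exactly two coefficients $\kappa_a,\kappa_{a'}$ are nonzero, then $Y_a/Y_{a'}$ is constant. This forces $s$ into the affine subspace
$$\Lambda_{aa'}=\{\nu_a=\nu_{a'}=\beta,\ \ \nu_l=0\text{ for all other }l\}.$$

If three or more are nonzero, we claim that $\beta(s)\in\mathbb Z$. Choose two finite directions $a,a'$ among them, and continue $z_a$ analytically around $z_{a'}$. This multiplies $Y_a$ and $Y_{a'}$ by $\exp(2\pi i\beta)$ and fixes the other functions. If $\beta\notin\mathbb Z$, it follows that $\kappa_aY_a+\kappa_{a'}Y_{a'}=0$, so $s\in\Lambda_{aa'}$. A third direction would then have $\beta=\nu_l=0$, a contradiction.

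The support is algebraic, so it lies in finitely many of the subspaces $\Lambda_{aa'}$ and $\{\beta=\text{an integer}\}$. Since $\beta(s_0)\notin\mathbb Z$, there are two possibilities.

- If $s_0$ lies in no $\Lambda_{aa'}$, the Nullstellensatz shows that every $R_a$ is negligible.
- If $s_0\in\Lambda_{aa'}$, then (10) shows that every other $R_l$ is negligible, and hence so is $R_a+R_{a'}$. Differentiating (11) in $z_l$ shows that $\nu_lR_a$ is negligible for every finite $l\ne a,a'$. The definition of $\nu_\infty$ gives the same conclusion for $l=\infty$.

Thus the edges with non-negligible functionals form disjoint paths, each joining two terms. Along such a path the functional is constant up to sign, modulo negligible ones. Modulo negligible functionals, it is annihilated by $\nu-\beta$ for each edge of the path, and by $\nu_l$ for each direction branching off the path. All these affine functions must vanish at $s_0$.

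Write each of them as $N\cdot s-\gamma$, and let $A'$ be the subtorus generated by the corresponding groups $\{r^N\}$. Since $N\cdot s_0=\gamma$, our choice of $Q$ makes $H_i$ invariant under $A'$ for each window at an end of the path.

Now compare (9) at the two ends. Roots outside the largest disc on the path contribute equally, up to an infinitesimal. The remaining factors show that the vectors $(\log|c^{(i)}|,\log|\pi_i|)$ at the two ends differ by an infinitesimal plus a ${}^*\mathbb R$-linear combination of the vectors $(N,\gamma)$. Hence the two terms agree modulo $A'$.

If both ends are windows, their sum is, modulo negligible functionals, a multiple of a translate of some $\mathrm{ev}_{n,\sigma}\pm\mathrm{ev}_{n',\sigma'}$. That functional is therefore negligible, and the two terms cancel on $QM^\infty$. Windows on no path vanish on $QM^\infty$. By (6), a pair containing the root term then cancels too. Discarding the pairs whose windows are not live proves item 3. ∎

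### B.3 Approximating functions with prescribed limits

Let $\mathcal T$ be a finite set of nonzero continuous functions on $A$, closed under negation. Suppose that each $T\in\mathcal T$ is invariant under a specified rational subtorus $A_T$, and that
$$T_1\text{ is }A_T\text{-invariant}\ \Longrightarrow\ A_T\subseteq A_{T_1}\qquad(T,T_1\in\mathcal T). \tag{12}$$

For $\theta\in{}^*\mathbb R$ and $c\in{}^*A$, we define the *limit* of $(T,\theta,c)$ as follows. In both clauses, $a$ ranges over the near-standard points of ${}^*A$.

- The limit is $0$ if $\theta T(ca)\approx0$ for all $a$.
- The limit is $T_1\in\mathcal T$ if $\theta\asymp1$, the point $c$ is near-standard modulo $A_{T_1}$, and $T(ca)\approx T_1(ca)$ for all $a$.

By (12), a limit $T_1$ satisfies $A_T\subseteq A_{T_1}$. It is also unique: two limits are translates of each other, so they have the same torus, and are then equal. A weight $w\ge0$ on $A$ is *good* for $T$ if $(T,\theta,c)$ has a limit whenever $\theta\lesssim w(c)$.

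**Lemma 11.** *Let $w_T=w_{-T}$ be good semialgebraic weights, and let $\epsilon>0$. There are continuous semialgebraic $A_T$-invariant functions $T'$, defined on open sets containing $\{w_T>0\}$, such that $(-T)'=-T'$ and $w_T|T-T'|\le\epsilon$. Whenever $\theta\lesssim w_T(c)$, they satisfy:*

- *$\theta T'(c)\approx0$ if the limit of $(T,\theta,c)$ is $0$;*
- *$T'(c)\approx T_1'(c)$ if the limit is $T_1$.*

*If one of the tori contains all the others, $T\mapsto T'$ can be taken linear on the functions with that torus.*

*Proof.* We treat $T$ and $-T$ together. We first enlarge the weights, proceeding from small tori to large ones. We then construct the approximants in the opposite order.

*Enlarging the weights.* Take the maximum of $w_T$ and the weights inherited from earlier steps, and then its supremum $w$ over $A_T$-orbits. This weight is good. It is also locally bounded, since $T\ne0$.

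Put $\hat w(c)=\sup_a\chi(a)w(ca)$, where $\chi\ge0$ is continuous and semialgebraic, with compact support and $\chi(1)=1$. Then $\hat w\ge w$ is continuous, semialgebraic and good. Let $Y=\{\hat w>0\}\subseteq A/A_T$.

Choose a semialgebraic compactification $\bar Y$ of $Y$ with two properties.

- The weight $\hat w$ extends continuously with values in $[0,\infty]$. For each $A_{T_1}\supseteq A_T$, the projection $p_{T_1}$ extends continuously to the one-point compactification of $A/A_{T_1}$.
- Every point has arbitrarily small neighborhoods whose intersections with $Y$ are connected.

To obtain it, triangulate the closure of the graph of these maps compatibly with $Y$. Then take the closed simplices with interiors in $Y$, and glue them only along the closures of faces in $Y$.

Consider the continuous map $\Gamma:Y\to C(A)$ given by $\Gamma(y)=\hat w(y)T(y\,\cdot)$. Since $\hat w$ is good, $\Gamma$ has relatively compact image. Its cluster values at a boundary point $x$ belong to a finite list of distinct candidates. One candidate is $0$. The others are
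$$\hat w(x)\,T_1\big(p_{T_1}(x)\,\cdot\big),$$
where $A_{T_1}\supsetneq A_T$, $p_{T_1}(x)$ is finite, and $0<\hat w(x)<\infty$. By connectedness there is only one cluster value. So $\Gamma$ extends continuously to $\bar Y$.

Divide the boundary into finitely many connected semialgebraic sets, on each of which the list of available candidates is constant. On each such set the candidates are continuous and everywhere distinct, so $\Gamma$ equals one of them throughout. Hence the set $B_{T_1}$ of boundary points with candidate $T_1$ is semialgebraic.

Let $T_1$ inherit the weight
$$c\mapsto\sup\{\hat w(x):x\in B_{T_1},\ p_{T_1}(x)=cA_{T_1}\}.$$
This weight is good for $T_1$. Indeed, for $x\in{}^*B_{T_1}$ we have $\Gamma(x)\approx\Gamma(\operatorname{st}x)$. The latter is either $0$ or the candidate of some $T_2$. In the second case (12) gives $A_{T_1}\subseteq A_{T_2}$, and continuity of $p_{T_2}$ shows that the limit is $T_2$.

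*Constructing the approximants.* Suppose that the conclusions hold, with the enlarged weights and error $\eta$, for all functions with larger tori. On the boundary of $\bar Y$, put
$$b(x)=\hat w(x)\,T_1'(p_{T_1}(x))\quad\text{for }x\in B_{T_1},\qquad b(x)=0\quad\text{elsewhere}.$$
The limit properties of the $T_1'$ show that $b$ is continuous. It is within $\eta$ of the continuous function $x\mapsto\Gamma(x)(1)$. Extend $b$ to $\bar Y$ by (T), with error $3\eta$, and set $T'=b/\hat w$ on $Y$.

The limit properties of $T'$ follow from continuity of $b$ on $\bar Y$. There are finitely many steps, so the final error can be made at most $\epsilon$.

For a torus containing all the others, $\hat wT$ vanishes at infinity of $A/A_T$. We may then approximate a basis of the span of these functions by polynomials, and multiply by a single semialgebraic cutoff with large compact support. This choice is linear. ∎

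### B.4 Completing the proof

By Lemma 9, it suffices to treat $f\in Q_{s_0}M^\infty$, with $Q_{s_0}$ from Lemma 10. Let $\mathcal T$ contain the nonzero functions $\pm H_{n,\sigma}$.

- If $\beta(s_0)<0$, let $A_T$ be the largest rational subtorus preserving $T$.
- If $\beta(s_0)\ge0$, also include all nonzero signed sums of at most $e+2$ functions of non-middle type. Put $A_T=A_1$ if $T$ is $A_1$-invariant, and $A_T=\{1\}$ otherwise.

Condition (12) holds in both cases. Define
$$w_T(c)=c^{s_0}\sup\{\Delta(v):\ v\in X\text{ has type }n,\ c(v)=\sigma c,\ H_{n,\sigma}=\pm T\},$$
with value $0$ if there is no such $v$. Each $\Delta(v)$ here is finite, because $f(av)/L_n^f(a\,c(v))$ is an admissible monic polynomial for some $a\in A$.

We check that these weights are good. It suffices to take $v\in{}^*X$ as in the definition, with $\theta=c^{s_0}\Delta(v)$. There are three cases.

- *$m(v)\approx0$ and $v$ has one cusp.* Lemma 4 gives a rooted configuration with $\rho_0\asymp\theta$. Apply (6) to $av$ for all near-standard $a$. By Lemma 10, the limit is $0$, or the function of the matched window up to sign, or a signed sum of the functions of the windows.
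- *$m(v)\approx0$ and $v$ has two cusps.* The type is middle, and every shadow is a null vector in $S_0$, where $f$ and its translates vanish. By (7), the limit is $0$.
- *$m(v)\not\approx0$.* The type is middle, $c$ is finite, and some $c_j\not\approx0$. If $\zeta$ is a root of $v_j$, every window $g_{b,r}$ satisfies $\zeta-b\lesssim r$. The polynomial $(t-\operatorname{Re}\zeta)^{e/2}$ thus shows that $\Delta(v)$ is finite. The limit is $T$ itself if $c$ is near-standard in $A$. Otherwise $L_n^f(a\sigma c)\approx0$, and the limit is $0$.

Apply Lemma 11 and set $L'_n(\sigma c)=c^{s_0}H'_{n,\sigma}(c)$, with $H'=0$ when $H=0$. These functions are semialgebraic because $s_0$ is rational. It remains to verify the four items of Proposition 5.

For item 1, the homogeneity (4) is preserved by Lemma 10(1) and $A_T$-invariance. The remaining symmetries come from $-1\in G$ and, for the middle type, from the rotation by $\pi/2$. They have the form $H_{n,\sigma}=\pm H_{n,\sigma'}$, and are preserved because $(-T)'=-T'$.

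Items 2 and 4 are immediate from Lemma 11.

For item 3, note that every rooted configuration with $H_0\ne0$ has $\rho_0\lesssim w_{H_0}(|c(v)|)$. This follows from Lemma 4. If $v$ has two cusps, its final residue estimate applies unchanged.

If $\beta(s_0)<0$, two matched windows have the same function up to sign, and agree modulo its torus. They therefore still cancel for $L'$. If $\beta(s_0)\ge0$, the left side of (6) is a multiple of a signed sum of $A_1$-invariant functions at a common point, and such sums are preserved by linearity. In both cases, what remains on the left is either zero or the limit of the root term, multiplied by $\rho_0$. Lemma 11 preserves that limit, so (6) holds for $L'$. ∎
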